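# Uncertainty Sampling on Graphs Is Within a Factor of Three of the Minimax Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $k$ nodes of a Gaussian random field on a graph so that the largest remaining predictive variance is as small as possible. We first show that uncertainty sampling, which always labels the node of largest variance, comes within a factor of 3 of the optimum. This holds on every weighted graph and for all budgets at once, and the constant 3 is exact. We then show that $O(k/\varepsilon)$ exchanges improve the factor to $2+\varepsilon$, even in the larger class of walk-summable models. Constant factors also hold with noisy labels, and with arbitrary sets of targets and priced sensors. None of these algorithms exceeds its budget. Approximating the optimum within any constant below $9/8$ is NP-hard.

***Index Terms:*** Active learning, Gaussian Markov random field, Minimax design, Pivoted Cholesky factorization, Approximation algorithms

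## 1. Introduction

Graph-based learning predicts the values at unlabelled nodes from a few labelled ones. A standard model for this task is a Gaussian field whose precision matrix is a regularized graph Laplacian [1]. It supplies a prediction at each node together with a variance. The variances depend only on which nodes are labelled, so they can guide the choice of labels.

This paper concerns the choice that minimizes the *largest* variance. That criterion is appropriate when every prediction has to be reliable. It is known as minimax kriging design in sensor placement [2] and as maximal variance leader selection in networked control [3]. The algorithm of [2] matches the best design of size $k$, but it uses logarithmically more than $k$ labels. Guarantees for the total variance need not carry over to the maximum, as noted in [3]. To our knowledge, it has been open whether a constant factor can be achieved on general graphs within the budget.

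In practice one usually labels the most uncertain node and repeats [4]. A guarantee for this particular rule is valuable for three reasons: 1. It has no parameters and does not need to know the budget. 2. It coincides with pivoted Cholesky factorization and with the P-greedy method of kernel interpolation [5], so a guarantee applies to those methods too. 3. The known comparisons with optimal approximations of the same size, which cover general covariance matrices, lose a factor exponential in $k$ [6, 7].

Our contributions are as follows. We prove that the worst-case approximation ratio of uncertainty sampling on graphs is exactly 3. We then give a $(2+\varepsilon)$-approximation for all walk-summable models. Finally, we obtain constant factors for noisy labels and for restricted sensors with costs. The proofs rest on two facts. First, a node chosen by uncertainty sampling stays uncertain even when all the other chosen nodes, including later ones, are revealed. Second, $k$ labels cannot substantially reduce the uncertainty of $k+1$ such nodes at once.

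## 2. Minimax Sampling of Gaussian Fields

### 2.1 Preliminaries and Notation

Let $V=\{1,\dots,n\}$ and $S^c=V\setminus S$. For a matrix $A$, we write $A_{ST}$ for the submatrix with rows in $S$ and columns in $T$, and $A_S=A_{SS}$. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Inequalities between vectors are entrywise. The $j$-th largest eigenvalue of $A$ is $\lambda_j(A)$.

Let $f\sim\mathcal N(0,K)$, with positive definite precision matrix $Q=K^{-1}$. Put
$$v(i\mid S)=\operatorname{Var}(f_i\mid f_S).$$
This quantity does not increase when $S$ grows. The precision matrix of $f_{S^c}$ given $f_S$ is $Q_{S^c}$. The precision matrix of the marginal $f_P$ is the Schur complement
$$Q^P=(K_P)^{-1}=Q_P-Q_{PP^c}(Q_{P^c})^{-1}Q_{P^cP}.$$
We use the standard identities
$$v(p\mid P\setminus p)=\frac1{Q^P_{pp}}=\frac{\det K_P}{\det K_{P\setminus p}}\qquad(p\in P),\tag{1}$$
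$$\frac1{v(i\mid S)}=\min\{x^\top Qx:\ x_i=1,\ x_S=0\}\qquad(i\notin S).\tag{2}$$

### 2.2 Minimax Design and Uncertainty Sampling

The error of a set $S$ and the optimal error for a budget $k<n$ are
$$g(S)=\max_{i\in V}v(i\mid S),\qquad g_k^*=\min_{|S|\le k}g(S).$$
Equivalently, $g(S)$ is the largest entry of the Nyström residual $K-K_{VS}(K_S)^{-1}K_{SV}$.

*Uncertainty sampling* starts from $S_0=\emptyset$ and sets
$$s_j\in\arg\max_i v(i\mid S_{j-1}),\qquad S_j=S_{j-1}\cup\{s_j\},$$
with ties broken arbitrarily. We ask: 1. How large can $g(S_k)/g_k^*$ be? 2. Can another efficient algorithm do better? 3. What happens when labels are noisy, or when only some nodes can be labelled?

## 3. Gaussian Models on Graphs

We call $f$ a *graph field* if $Q_{ij}\le0$ for $i\ne j$ and $Q\mathbf 1\ge0$. Equivalently, $Q$ is a weighted Laplacian $L$ plus a nonnegative diagonal matrix, so that
$$x^\top Qx=\sum_{i<j}w_{ij}(x_i-x_j)^2+\sum_i\delta_ix_i^2,\qquad w_{ij},\delta_i\ge0.\tag{3}$$
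The usual example is $Q=L+\delta I$. We make no assumption on degrees, weights or condition number.

Positive definite matrices of this form have entrywise nonnegative inverses. The class is closed under taking principal submatrices and Schur complements [8, 9].

Graph fields also satisfy a maximum principle:
$$\mathbb E[f_i\mid f_S]=\sum_{s\in S}h_s(i)f_s,\qquad h_s(i)\ge0,\qquad\sum_{s\in S}h_s(i)\le1.\tag{4}$$
Indeed, the coefficient matrix $-(Q_{S^c})^{-1}Q_{S^cS}$ is nonnegative, and $-Q_{S^cS}\mathbf 1\le Q_{S^c}\mathbf 1$. Taking $S=\{s\}$ gives
$$0\le K_{is}\le K_{ss}.\tag{5}$$

More generally, $f$ is *walk-summable* [10] if $DQD$ is strictly diagonally dominant for some positive diagonal matrix $D$. This class contains every positive definite $Q$ with nonpositive off-diagonal entries, and it also permits interactions of both signs. It is invariant under rescaling the variables. A result for walk-summable models therefore also covers the weighted objective $\max_i\mu_iv(i\mid S)$, for any $\mu_i>0$.

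## 4. Approximating the Minimax Design

### 4.1 Uncertainty Sampling as a Minimax Approximation

**Theorem 1.** *For every graph field and every $k<n$, uncertainty sampling satisfies*
$$g(S_k)\le3\,g_k^*.$$
*The constant 3 cannot be lowered, even for $k=2$.*

The proof uses two lemmas, which we state in a form that can be reused. Let $p_1,\dots,p_m$ be distinct nodes, and write $P_j=\{p_1,\dots,p_j\}$ and $P=P_m$. For $r>0$, call the sequence *$r$-greedy* if
$$v(p_j\mid P_{j-1})\ge r\quad\text{and}\quad v(p_j\mid P_{j-1})\ge v(p_t\mid P_{j-1})\qquad\text{for all }j\le t\le m.$$
Index $Q^P$ by positions in the sequence, and define
$$u_{jt}=-Q^P_{jt}\ \ (j\ne t),\qquad a_j=\sum_{t>j}u_{jt},\qquad b_j=Q^P_{jj}-a_j.$$
The matrix $Q^P$ again has the form (3). Hence
$$u_{jt}\ge0,\qquad b_j\ge\sum_{t<j}u_{jt}.\tag{6}$$

**Lemma 1.** *An $r$-greedy sequence in a graph field satisfies $a_j+2b_j\le2/r$ for every $j$. In particular, $v(p_j\mid P\setminus p_j)\ge r/2$.*

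*Proof.* Let $C$ be the covariance of $(f_{p_j},\dots,f_{p_m})$ given $f_{P_{j-1}}$. It is the inverse of the block of $Q^P$ indexed by $j,\dots,m$. The $(j,j)$ entry of the product of these two matrices gives
$$1=Q^P_{jj}C_{jj}-\sum_{t>j}u_{jt}C_{jt}=b_jC_{jj}+\sum_{t>j}u_{jt}(C_{jj}-C_{jt}).\tag{7}$$
By assumption, $C_{jj}\ge r$ and $C_{jj}\ge C_{tt}$. Therefore, for $t>j$,
$$2(C_{jj}-C_{jt})\ge\operatorname{Var}(f_{p_t}-f_{p_j}\mid f_{P_{j-1}})\ge v(p_t\mid P_j)\ge v(p_t\mid P_{t-1})\ge r.$$
Substituting into (7) gives $1\ge r(b_j+a_j/2)$. The last assertion follows from (1), since $Q^P_{jj}=a_j+b_j\le2/r$. ∎

We next compare $P$ with an arbitrary smaller set $O$. Put $P'=P\setminus O$ and $O'=O\setminus P$, and define
$$M=Q^{P\cup O},\qquad B=M_{P'O'}(M_{O'})^{-1}M_{O'P'},$$
with $B=0$ if $O'$ is empty. Since $|O'|<|P'|$, the matrix $B$ is singular. Eliminating $O'$ from $M$ yields $Q^P$. Thus, for $p,q\in P'$,
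$$Q^P_{pq}=M_{pq}-B_{pq},\qquad v(p\mid O)\ge v\big(p\mid(P\cup O)\setminus p\big)=\frac1{M_{pp}}.\tag{8}$$
These relations hold for every Gaussian model.

**Lemma 2.** *Let $p_1,\dots,p_m$ be an $r$-greedy sequence in a graph field, and let $|O|<m$. Then $v(p_j\mid O)\ge r/3$ for some $j$.*

*Proof.* All indices in this proof range over the positions of nodes in $P'$. The off-diagonal entries of $M$ are nonpositive and $(M_{O'})^{-1}$ is nonnegative, so $B$ is nonnegative. By (8),
$$0\le B_{jt}=u_{jt}+M_{jt}\le u_{jt}\qquad(j\ne t).$$
Take $z\ne0$ with $Bz=0$. For $j<t$, we use the inequality
$$2|z_jz_t|\le\tfrac12z_j^2+2z_t^2.\tag{9}$$
Together with (6), it gives
$$0=z^\top Bz\ge\sum_j\big(B_{jj}-\tfrac12a_j-2b_j\big)z_j^2.$$
Hence some $j$ has $B_{jj}\le a_j/2+2b_j$. For this index, Lemma 1 yields
$$M_{jj}=a_j+b_j+B_{jj}\le\tfrac32(a_j+2b_j)\le3/r.$$
The conclusion follows from (8). ∎

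*Proof of Theorem 1.* Put $r=g(S_k)$, which is positive because $k<n$. The values $g(S_j)$ are nonincreasing, so $s_1,\dots,s_{k+1}$ is $r$-greedy. By Lemma 2, every set $O$ of at most $k$ nodes has $g(O)\ge r/3$. Example 1 in Section 6 shows that the constant is sharp. ∎

Lemma 1 also compares uncertainty sampling with measurements that need not be node values.

**Proposition 1.** *For every graph field and $m<n$, we have $g(S_m)\le3\lambda_{m+1}(K)$. If $K'$ is the posterior covariance after any $k\le m$ linear measurements of $f$, then*
$$g(S_m)\le\frac{3(m+1)}{m+1-k}\,\max_iK'_{ii}.$$

*Proof.* Let $P=S_{m+1}$ and $r=g(S_m)$. By (6), (9) and Lemma 1,
$$z^\top Q^Pz\le\sum_j\tfrac32(a_j+2b_j)z_j^2\le\frac3r\|z\|^2\qquad\text{for all }z.$$
Thus $K_P\succeq(r/3)I$, and the first claim follows by eigenvalue interlacing.

The matrix $K-K'$ has rank at most $k$. So $K'_P$ agrees with $K_P$ on a subspace of dimension at least $m+1-k$. Since $K'_P$ is positive semidefinite, its trace is at least $(m+1-k)r/3$. Dividing by $m+1$ proves the second claim. ∎

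In particular, $2k$ steps of uncertainty sampling come within a factor of 6 of the best $k$ linear measurements.

### 4.2 Exchanges and a Factor of Two

Fix $\varepsilon>0$, start from $S=S_k$, and repeat the following steps.

1. Choose $i$ maximizing $v(i\mid S)$, and put $P=S\cup\{i\}$.
2. Choose $p\in P$ minimizing $v(p\mid P\setminus p)$.
3. If $(1+\varepsilon)\,v(p\mid P\setminus p)<g(S)$, replace $S$ by $P\setminus p$. Otherwise return $S$.

**Theorem 2.** *For every walk-summable model, this procedure makes at most $k/\log_2(1+\varepsilon)$ exchanges. It returns a set $S$ of $k$ nodes with*
$$g(S)\le2(1+\varepsilon)\,g_k^*.$$

Both conclusions follow from an analogue of Lemma 2 for unordered sets.

**Lemma 3.** *In a walk-summable model, if $|O|<|P|$, then some $p\in P$ satisfies*
$$v(p\mid O)\ge\tfrac12\,v(p\mid P\setminus p).$$

*Proof.* The claim is invariant under rescaling the variables, so we may assume that $Q$ is strictly diagonally dominant. Its Schur complement $M$ is then strictly diagonally dominant too [11].

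We first show that each row of $H=(M_{O'})^{-1}M_{O'P'}$ has $\ell_1$ norm at most 1. Let $\|x\|_\infty\le1$ and $y=Hx$. Suppose that $|y_o|=\|y\|_\infty>1$. Row $o$ of $M_{O'}y=M_{O'P'}x$ would then give
$$M_{oo}|y_o|\le|y_o|\sum_{j\ne o}|M_{oj}|,$$
which contradicts strict dominance.

Since $B=M_{P'O'}H$, every $p\in P'$ satisfies
$$\sum_{q\in P'}|B_{pq}|\le\sum_{o\in O'}|M_{po}|\le M_{pp}.$$
As $B$ is singular, Gershgorin's theorem gives a node $p$ with $B_{pp}\le\sum_{q\ne p}|B_{pq}|$. For this node, $2B_{pp}\le M_{pp}$, and hence $Q^P_{pp}\ge M_{pp}/2$. Now apply (1) and (8). ∎

*Proof of Theorem 2.* At termination, all $k+1$ nodes of $P$ satisfy $v(p\mid P\setminus p)\ge g(S)/(1+\varepsilon)$. Applying Lemma 3 with an optimal set $O$ proves the error bound.

To count exchanges, let $T$ be any set of $j\le k$ nodes. Lemma 3 with $O=S_{j-1}$ gives a node $p\in T$ with $v(p\mid T\setminus p)\le2g(S_{j-1})$. By (1) and induction on $j$,
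$$\det K_T\le2^j\prod_{t=0}^{j-1}g(S_t)=2^j\det K_{S_j}.$$
Again by (1), each exchange multiplies $\det K_S$ by $g(S)/v(p\mid P\setminus p)>1+\varepsilon$. The total growth is at most $2^k$, which bounds the number of exchanges. ∎

### 4.3 Uncertainty Sampling with Noisy Labels

Suppose now that a query at $i$ returns $f_i$ plus independent $\mathcal N(0,\sigma^2)$ noise, and that nodes may be queried repeatedly. A design is a multiset of nodes, and $g$ denotes the largest posterior variance of a coordinate of $f$. The optimum $g_k^*$ is taken over multisets of size $k$. Uncertainty sampling again queries a node of largest posterior variance.

**Theorem 3.** *For every graph field, every $\sigma>0$ and every $k$, uncertainty sampling with noisy labels satisfies $g(S_k)\le17\,g_k^*$.*

Put $r=g(S_k)$ and $\zeta=\sigma^{-2}$, and run the algorithm for one more step. For $1\le t\le k+2$, let
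$$Q^{(t)}=Q+\zeta\sum_{l<t}e_{s_l}e_{s_l}^\top,\qquad C^{(t)}=(Q^{(t)})^{-1}.$$
Each $Q^{(t)}$ has the form (3), so each $C^{(t)}$ satisfies (5). Write $C=C^{(k+2)}$. The next lemma takes the place of Lemma 1.

**Lemma 4.** *For every $j\le k+1$, we have $1/C_{s_js_j}\le6/r+\zeta$.*

*Proof.* Put $s=s_j$, $c=1/C_{ss}$ and $h=c\,Ce_s$. Then $h(s)=1$ and $0\le h\le\mathbf 1$. Define
$$\alpha_l=\zeta h(s_l)\in[0,\zeta],\qquad A_t=c-\sum_{l=t}^{k+1}\alpha_l.$$
From $Q^{(k+2)}h=ce_s$ we get
$$Q^{(t)}h=ce_s-\sum_{l=t}^{k+1}\alpha_le_{s_l}.$$
In particular, $A_t=\mathbf 1^\top Q^{(t)}h\ge0$. Multiplying by row $s$ of $C^{(t)}$ gives
$$1=A_tC^{(t)}_{ss}+\sum_{l=t}^{k+1}\alpha_l\big(C^{(t)}_{ss}-C^{(t)}_{ss_l}\big).\tag{10}$$
Every term is nonnegative by (5). Thus $A_tC^{(t)}_{ss}\le1$ for all $t$. Since $C^{(j)}_{ss}\ge r$, we obtain $A_j\le1/r$.

For $j\le l\le k+1$, let $d_l$ be the variance of $f_{s_l}-f_s$ under $C^{(j)}$. The node $s$ has the largest variance under $C^{(j)}$, so $d_l\le2(C^{(j)}_{ss}-C^{(j)}_{ss_l})$. Equation (10) with $t=j$ therefore gives
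$$\sum_{l=j}^{k+1}\alpha_ld_l\le2.\tag{11}$$
Since $C^{(l)}\preceq C^{(j)}$, we also have, using (5),
$$r\le C^{(l)}_{s_ls_l}\le d_l+2C^{(l)}_{ss_l}-C^{(l)}_{ss}\le d_l+C^{(l)}_{ss}.$$
If $A_l\ge2/r$, then $C^{(l)}_{ss}\le r/2$, and so $d_l\ge r/2$. By (11), the $\alpha_l$ with such indices sum to at most $4/r$.

The sequence $A_j,\dots,A_{k+2}=c$ starts below $2/r$ and has increments $\alpha_l\in[0,\zeta]$. If it reaches $2/r$, its first such value is at most $2/r+\zeta$. Afterwards it grows by at most $4/r$. ∎

*Proof of Theorem 3.* Let $O$ be a multiset of $k$ nodes. We distinguish two cases.

Suppose first that $r\ge\frac52\sigma^2$. Represent each noisy observation by a new node, attached to the queried node by an edge of weight $\zeta$. Do this separately for the $k+1$ greedy observations and the $k$ observations of $O$. The result is a graph field in which $f$ keeps its distribution. The greedy observation nodes form an $(r+\sigma^2)$-greedy sequence. Lemma 2 gives
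$$g(O)+\sigma^2\ge\frac{r+\sigma^2}{3},$$
and therefore $g(O)\ge r/15$.

Now suppose that $r<\frac52\sigma^2$, so that $\zeta<5/(2r)$. We have
$$\zeta\sum_{j=1}^{k+1}Ce_{s_j}=C(Q^{(k+2)}-Q)\mathbf 1=\mathbf 1-CQ\mathbf 1\le\mathbf 1.$$
Sum the coordinates indexed by $O$, with multiplicity. By averaging, some $j$ satisfies $\zeta\sum_{o\in O}C_{os_j}\le1$. Define $c$ and $h$ for this $j$ as in Lemma 4. Then
$$h^\top Qh\le h^\top Q^{(k+2)}h=c,\qquad\zeta\sum_{o\in O}h(o)^2\le\zeta\sum_{o\in O}h(o)\le c.$$
Use $h$ as a test vector in (2), with $S=\emptyset$, for the precision matrix $Q+\zeta\sum_{o\in O}e_oe_o^\top$. By Lemma 4,
$$g(O)\ge\frac1{2c}\ge\frac1{12/r+2\zeta}\ge\frac r{17}.\qquad∎$$

### 4.4 Restricted Sensors and Unequal Costs

We return to exact observations. Let $T\subseteq V$ be a set of targets, and let $F\subseteq V$ be a set of sensors with positive integer costs. We seek a set $S\subseteq F$ of total cost at most $k$ that minimizes $\max_{i\in T}v(i\mid S)$. This formulation includes sensors with different noise levels, because a noisy sensor can be represented by an attached node as above.

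**Theorem 4.** *For graph fields with rational parameters, this problem has a deterministic polynomial-time 17-approximation that respects the budget.*

We use the following result of Sviridenko [12]: a nonnegative, monotone submodular function can be maximized under a knapsack constraint within a factor $1-1/e$ in polynomial time.

Define $\operatorname{cap}_p(S)=1/v(p\mid S)$, with value $\infty$ when $p\in S$. This is an electrical capacity, and on subsets of $V\setminus p$ it is monotone and submodular [13]. To check submodularity, let $x$ and $x'$ be the minimizers in (2) for $S$ and $S'$. They are nonnegative by (4). Their entrywise minimum is feasible for $S\cup S'$, and their entrywise maximum is feasible for $S\cap S'$. Replacing $x,x'$ by these two vectors does not increase the sum of the energies (3).

Fix a trial value $r>0$. Run uncertainty sampling on the targets, ignoring $F$ and the costs, until the chosen set $P\subseteq T$ satisfies
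$$v(i\mid P)\le12r\qquad\text{for all }i\in T.\tag{12}$$
This is only a computation, and the nodes of $P$ are not observed. Let $h_p$, $p\in P$, be the coefficients in (4) for conditioning on $P$. Define
$$V_p=\{i:h_p(i)>1/2\}.$$
These cells are disjoint by (4). The next lemma shows that a good solution serves each $p$ from within its own cell.

**Lemma 5.** *If $p\in P$ and $v(p\mid O)\le r$, then $\operatorname{cap}_p(O\cap V_p)\ge1/(3r)$.*

*Proof.* Since $p\in V_p$, we may assume that $p\notin O$. The sequence that produced $P$ is $12r$-greedy. By Lemma 1,
$$h_p^\top Qh_p=Q^P_{pp}\le\frac1{6r}.$$
The vector $\max(2h_p-1,0)$ equals 1 at $p$ and vanishes outside $V_p$. The map $x\mapsto\max(2x-1,0)$ is 2-Lipschitz and fixes zero. Hence (2) and (3) give $\operatorname{cap}_p(O\setminus V_p)\le2/(3r)$. A nonnegative submodular function is subadditive, so
$$\frac1r\le\operatorname{cap}_p(O)\le\operatorname{cap}_p(O\cap V_p)+\frac2{3r}.\qquad∎$$

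*Proof of Theorem 4.* Let $O$ be an optimal solution, with error $r^*$. For each $p\in P$, put $\varphi_p=\min\{\operatorname{cap}_p,\,1/(3r)\}$. This function is monotone and submodular on subsets of $F\cap V_p$. For sets avoiding $p$, this is because truncation preserves both properties. If one of two sets contains $p$, the submodular inequality follows from monotonicity.

Apply the algorithm of [12] to $\varphi_p$. Call an integer budget *successful* if the returned set has value at least $1/(4.8r)$. If budget $k$ is unsuccessful, reject $r$. Otherwise, use bisection to find a successful budget that is zero or has an unsuccessful predecessor. Let $U_p$ be the corresponding set. Accept $r$ if $S=\bigcup_{p\in P}U_p$ costs at most $k$.

Every $r\ge r^*$ is accepted. Indeed, $(1-1/e)/3>1/4.8$, so by Lemma 5 every budget that is at least the cost of $O\cap V_p$ is successful. Thus $U_p$ costs no more than $O\cap V_p$. Since the cells are disjoint, $S$ costs no more than $O$.

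Every accepted $r$ gives error at most $16.8r$. To see this, fix a target $i$. Let $\beta_p$ be the coefficient of $f_p$ in $\mathbb E[f_i\mid f_{S\cup P}]$. By (4), these coefficients are nonnegative and sum to at most 1. The law of total variance and (12) give
$$v(i\mid S)=v(i\mid S\cup P)+\operatorname{Var}\Big(\sum_{p\in P\setminus S}\beta_pf_p\Bigm|f_S\Big)\le12r+\Big(\sum_{p\in P\setminus S}\beta_p\sqrt{v(p\mid S)}\Big)^2\le16.8r.$$

It remains to choose $r$. We have $r^*=0$ exactly when $T$ itself is a feasible sensor set, and this can be checked directly. Otherwise
$$\min_i 1/Q_{ii}\le r^*\le\max_iK_{ii}.$$
Start at the lower bound and multiply $r$ by $1.01$ until it is accepted. The number of trials is polynomial in the input length. The resulting error is at most $16.8\cdot1.01\,r^*<17r^*$. ∎

## 5. Related Work

The closest algorithmic result is that of Krause, McMahan, Guestrin and Gupta [2]. It applies whenever variance reduction is submodular, which holds for graph fields [14, 15], and it enlarges the budget by a logarithmic factor. They also show that, for general families of submodular objectives, no approximation is possible within the budget unless P = NP. Our results therefore have to use more than submodularity. Other guarantees on graphs concern different criteria, including the reduction in total variance [14, 16], the sum of the posterior covariances [15], and a cut-based objective [17].

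For general positive semidefinite matrices, the entrywise error of $k$ steps of pivoted Cholesky is at most $4^k\lambda_{k+1}$ (see [7]). The exponential loss of the greedy method relative to the best subspace can really occur [6]. Proposition 1 replaces $4^k$ by 3 for graph fields. A submatrix of maximum volume gives an entrywise error within $(k+1)^2$ of the best rank-$k$ approximation [18]. The procedure in Section 4.2 is the classical add-and-delete exchange method [19], applied to the maximum entropy criterion [20]. What is new there is the guarantee.

Theorem 1 is modelled on Gonzalez's analysis of farthest-first traversal for $k$-center [21]. In a metric space, two of any $k+1$ points must share their nearest center. That argument fails for Gaussian prediction, where many distant labels can jointly determine a node, and Lemmas 1 and 2 replace it. The relation between variance-based and distance-based designs in a weak-correlation limit is due to Johnson, Moore and Ylvisaker [22]. Section 4.4 adapts the threshold method of Hochbaum and Shmoys for $k$-supplier [23]. Identity (7) is a grounded relative of the identities used to study resistance curvature [24].

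## 6. Examples and Lower Bounds

The first two examples use points on the real line with covariance $K_{xy}=\rho^{|x-y|}$, where $0<\rho<1$. This process is Markov. The regression of a point on its neighbours has positive coefficients. At an interior point whose neighbour correlations are $\alpha$ and $\beta$, they sum to $(\alpha+\beta)/(1+\alpha\beta)<1$. At an endpoint, the single coefficient is also below 1. Hence the process is a graph field with $Q\mathbf 1>0$.

**Example 1 (the ratio 3 is sharp).** Take the points $-3,-2,0,2,3$ and $k=2$. Uncertainty sampling may first choose $0$. It then chooses an endpoint, which leaves variance $1-\rho^6$ at the other endpoint. On the other hand,
$$g(\{-2,2\})=\max\Big\{1-\rho^2,\ \frac{1-\rho^4}{1+\rho^4}\Big\}.$$
The ratio of the two errors tends to 3 as $\rho\to1$.

The initial tie is inessential. Slightly decreasing $Q_{00}$ preserves the form (3) and adds a positive multiple of $Ke_0e_0^\top K$ to $K$. This makes $0$ the unique first choice and changes the ratio arbitrarily little.

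**Example 2 (no nested rule beats 2).** Take the points $-1,0,1$. Choosing an endpoint first loses a factor $1+\rho^2$ at $k=1$. Choosing the middle point first loses the same factor at $k=2$, compared with the two endpoints. Thus no deterministic rule that produces nested designs has a ratio below 2. At $k=1$, the exchange procedure also stops at an endpoint if it starts there, so the factor 2 in Theorem 2 is sharp for that procedure.

**Example 3 (exchanges are needed beyond graph fields).** Let $f_0,\xi_1,\dots,\xi_k$ be independent standard Gaussians, and put $f_j=(f_0+\xi_j)/2$. The precision matrix has nonpositive off-diagonal entries, so the model is walk-summable. Uncertainty sampling chooses node $0$ and $k-1$ other nodes, which leaves error $1/4$. Choosing $1,\dots,k$ leaves error $1/(k+1)$. So Theorem 1 does not extend to all walk-summable models.

Finally, some constant loss is unavoidable for efficient algorithms. The reduction is the one used in [14] for the average variance. For the maximum variance it yields a constant gap.

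**Proposition 2.** *For graph fields, approximating $g_k^*$ within any constant factor below $9/8$ is NP-hard.*

*Proof.* Vertex cover is NP-hard on graphs of maximum degree 3 [25]. Given such a graph with adjacency matrix $W$, let $Q=\gamma I-W$ for a rational $\gamma>3$. If $S$ is a vertex cover, then $Q_{S^c}=\gamma I$, so $g(S)\le1/\gamma$. Otherwise some edge $ij$ avoids $S$, and
$$g(S)\ge v\big(i\mid V\setminus\{i,j\}\big)=\frac{\gamma}{\gamma^2-1}.$$
The gap $\gamma^2/(\gamma^2-1)$ tends to $9/8$ as $\gamma\to3$. ∎

## 7. Conclusion and Future Work

The minimax design for a Gaussian field on any weighted graph can be approximated within a constant factor without exceeding the budget. Uncertainty sampling already does this, with worst-case ratio exactly 3, and a short sequence of exchanges lowers the ratio to $2+\varepsilon$. Constant factors persist under label noise, sensor restrictions and costs.

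Several constants remain undetermined. Unless P = NP, the best polynomial-time ratio lies between $9/8$ and 2. The best ratio for deterministic nested designs lies between 2 and 3. We have not optimized the constant 17 in Theorems 3 and 4. It is also open whether similar guarantees hold for smoother priors such as $(L+\delta I)^{-2}$, for which the maximum principle fails.
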